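\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cD{\mathcal{D}}
\def\cU{\mathcal{U}}
\def\ind{\mathbf{1}}
\def\Reg{\mathrm{Reg}}

\title{Short Proofs for Agnostic Feature-based Dynamic Pricing:\\ A Generic Unimodal Revenue Curve Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

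\begin{abstract}
In dynamic pricing, a seller posts prices and learns only whether each customer buys. Xu and Wang (2022) showed that regret $O(T^{\frac23-\delta})$ is impossible for every $\delta>0$, even if the valuations come from one fixed distribution with a Lipschitz CDF and a unimodal revenue curve. Their proof analyzes an infinite tower of nested bumps with information-theoretic tools. We give a short proof that uses a single tent function, the Cauchy--Schwarz inequality and Baire's category theorem. It rules out every rate $o(T^{\frac23})$. We also give a short proof of their other main result, that $\tilde O(T^{\frac34})$ regret is attainable for linear valuations with adversarial $d$-dimensional features and arbitrary bounded noise. Our argument uses a smaller policy set and improves the rate to $\tilde O(T^{\frac57}+d^{\frac13}T^{\frac23})$.
\end{abstract}

\section{INTRODUCTION}

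A seller who does not know the demand has to learn it from the offers that customers accept or refuse. When the products differ from one another, each sale comes with a feature vector, and the interaction runs as follows.

\fbox{\parbox{0.96\textwidth}{Feature-based pricing. In each round $t=1,\ldots,T$:
\small
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The seller sees a feature vector $x_t\in\R^d$, but not the customer's valuation $y_t$.
\item The seller posts a price $v_t\ge0$.
\item The seller observes $\ind(v_t\le y_t)$ and earns $r_t(v_t)$, where $r_t(v):=v\cdot\ind(v\le y_t)$.
\end{enumerate}}}

\citet{xu2022towards} studied two agnostic versions of this game.
\begin{enumerate}[label=(\alph*)]
\item Linear Policy (\textbf{LP}): the data are arbitrary, and the benchmark is the best pricing rule of the form $x\mapsto x^\top\beta$.
\item Linear Valuation (\textbf{LV}): $y_t=x_t^\top\theta^*+N_t$ with i.i.d.\ noise of unknown law, and the benchmark is the best price in every round.
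\end{enumerate}

Their lower bounds for both versions come from one theorem on pricing without features (their Theorem~7). It says that no algorithm has regret $O(T^{\frac23-\delta})$ on every distribution with a Lipschitz CDF and a unimodal revenue curve. This theorem has by far the longest proof in their paper, and it is our main subject.

The difficulty is that the distribution is \emph{fixed} while $T$ grows. For a single horizon, it is enough to hide one bump on a flat revenue curve. To defeat infinitely many horizons, the known proofs stack bumps at rapidly shrinking scales and estimate the regret on the infinite stack. We never have to estimate anything on such a stack.

\begin{table}[t]
\centering
\caption{Ingredients and conclusions of the original proofs and of ours}
\label{table_compare}
\small
\begin{tabular}{|p{3.1cm}|p{5.7cm}|p{4.9cm}|}
\hline
& \citet{xu2022towards} & \textbf{This work}\\ \hline
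Hard instances & Infinite sum of smooth bumps, followed by two transformations & One tent on a plateau\\ \hline
Change of measure & KL chain rule, Pinsker's inequality, a Bernoulli KL estimate & Cauchy--Schwarz\\ \hline
Many horizons & Scales $3^{-k!}$ with matching horizons & Baire's theorem\\ \hline
Rates excluded & $T^{2/3-\delta}$ for all $\delta>0$ & All of $o(T^{2/3})$\\ \hline\hline
LV policies & Greedy prices for discretized CDFs, with a markdown & Linear price plus a step function\\ \hline
LV regret & $\tilde O(T^{3/4}+d^{1/2}T^{5/8})$ & $\tilde O(T^{5/7}+d^{1/3}T^{2/3})$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Summary of Results.} Table~\ref{table_compare} compares the two treatments.
\begin{enumerate}
\item We prove the lower bound for a fixed distribution, against randomized algorithms that know $T$, and for every rate $o(T^{\frac23})$ (Theorem~\ref{thm_lower}). The whole proof is in Section~\ref{subsec_lower}, which does not depend on our upper bounds.
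\item We deduce the lower bounds for LP and LV (Corollaries~\ref{cor_lp} and~\ref{cor_lv}).
\item We recover the LP upper bound and improve the LV upper bound (Theorems~\ref{thm_lp} and~\ref{thm_lv}). For LV we run EXP-4 on a new policy set; we do not reanalyze the original algorithm D2-EXP4.
\end{enumerate}

\noindent\textbf{Technical Novelty.} Cutting a thin slice off the top of \emph{any} Lipschitz unimodal curve leaves a plateau, and a tent hidden on that plateau keeps the curve unimodal. So the curves that are hard at some large horizon form a dense set. This set is also open, because the regret at a given horizon is continuous in the curve. Baire's theorem then gives a curve that is hard infinitely often. To show that the tent is hard to find, we use a second-moment inequality proved by induction on the seller's decision tree. For the upper bound, we observe that the optimal revenue is a convex function of the noiseless valuation. As a result, $O(\gamma^{-\frac12})$ price offsets suffice to come within $O(\gamma)$ of it.

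\section{RELATED WORKS}

This section identifies the closest proofs and the ideas that we borrow.

\paragraph{Non-Contextual Dynamic Pricing.}
\citet{kleinberg2003value} proved an $\Omega(T^{\frac23})$ bound by perturbing a discrete distribution whose support points all earn the same revenue. Their instance depends on $T$. We also start from equal revenues. \citet{xu2022towards} obtained the Lipschitz and unimodal version with nested bumps. Nesting is still in use: \citet{dai2026power} prove pricing lower bounds at infinitely many horizons by stacking random perturbations at super-exponentially decreasing scales.

\paragraph{Contextual Dynamic Pricing.}
The reduction of LP and LV to EXP-4 is that of \citet{xu2022towards}. So is our reliance on the fact that rounding a price down never loses a sale, which goes back to \citet{kleinberg2003value}. Later, \citet{tullii2024improved} reached $\tilde O(d^{\frac23}T^{\frac23})$ regret in LV when the noise has a Lipschitz CDF. \citet{xu2026optimal} reached $\tilde O(T^{\frac23})$ without continuity, for i.i.d.\ well-conditioned features. Both algorithms are efficient and have a better exponent of $T$ than ours, but neither theorem covers adversarial features and arbitrary noise together.

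\paragraph{Bandits.}
Averaging over the location of a hidden good action is due to \citet{auer2002nonstochastic}. Tents on a flat background are the textbook hard instances for Lipschitz bandits at one horizon \citep[Chapter~4]{slivkins2019introduction}, and Lemma~\ref{lem_tent} follows that pattern. The nested construction for a fixed instance comes from \citet{kleinberg2004nearly}, and \citet{kleinberg2019bandits} extend it to metric spaces.

\paragraph{Other Tools.}
Our use of Baire's theorem follows the condensation of singularities of \citet{banach1927principe}. We do not know of an earlier application to regret in pricing or bandits. A single step of Lemma~\ref{lem_change} is the usual Cauchy--Schwarz bound by the $\chi^2$-divergence. The lemma resembles the chi-squared method of \citet{dai2017information}, whose proof goes through the KL-divergence and Pinsker's inequality. Lemma~\ref{lem_offset} combines the exchange argument familiar from \citet{myerson1981optimal} with the classical approximation of a convex function by $O(\gamma^{-\frac12})$ tangents; see, for example, \citet{rote1992convergence}.

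\section{PRELIMINARIES}

\paragraph{Symbols and Notations.}
We write $a_+:=\max\{a,0\}$ and $\lfloor a\rfloor_\gamma:=\gamma\lfloor a/\gamma\rfloor$, and we set $L:=\log(3dT)$. A function on an interval is \emph{unimodal} if it is non-decreasing up to some point and non-increasing afterwards. An algorithm may use a random seed, and it may follow unrelated strategies for different horizons $T$.

In LV, let $u_t:=x_t^\top\theta^*$ and $S(w):=\P[N_t\ge w]$. At noiseless valuation $u$, the price $v$ has expected revenue $R(v,u):=vS(v-u)$. The optimal revenue is $V(u):=\max_{v\ge0}R(v,u)$. For bounded noise the maximum exists, since $S$ is upper semicontinuous.

\paragraph{Regret Definitions.} All regrets are expected regrets.
\begin{definition}[Regret]
Let $\beta^*$ be the linear policy with the largest expected total revenue. Then
\[
\Reg_{LP}:=\E\sum_{t=1}^T\big(r_t(x_t^\top\beta^*)-r_t(v_t)\big),\qquad
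\Reg_{LV}:=\E\sum_{t=1}^T\big(V(u_t)-R(v_t,u_t)\big).
\]
In the non-contextual problem, the $y_t$ are i.i.d.\ with demand $q(v):=\P[y_t\ge v]$ and revenue curve $vq(v)$, and
\[
\Reg_T:=T\max_{v\ge0}vq(v)-\E\sum_{t=1}^Tv_tq(v_t).
\]
\end{definition}

\paragraph{Summary of Assumptions.}
The data in LP, and the features in LV, do not depend on the seller's actions. Constants in $O(\cdot)$ depend only on the known positive integer $B$ below.
\begin{assumption}[bounded features and parameters]\label{ass_bounded}
We have $x_t\in[0,B]^d$ and $\beta^*,\theta^*\in[0,1]^d$, and both $x_t^\top\beta^*$ and $x_t^\top\theta^*$ are at most $B$.
\end{assumption}
\begin{assumption}[bounded noise]\label{ass_noise}
In LV, the $N_t$ are i.i.d., lie in $[-1,1]$, and are independent of the features.
\end{assumption}
\citet{xu2022towards} take non-negative vectors with $\|x_t\|_2\le B$ and $\|\beta^*\|_2,\|\theta^*\|_2\le1$, which implies Assumption~\ref{ass_bounded}.

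\paragraph{Cited Results.}
We use two results without proof. The lower bound uses \emph{Baire's theorem}: in a complete metric space, a countable intersection of dense open sets is dense.

The upper bounds use the guarantee of \emph{EXP-4} \citep{auer2002nonstochastic}, in the form given by \citet[Theorem~18.1]{lattimore2020bandit}. Let $\Pi$ be a finite set of maps from features to a finite action set $A$. For any fixed sequence of features and of reward functions with values in $[0,H]$, the expected total reward of EXP-4 is at least that of the best $\pi\in\Pi$ minus
\begin{equation}\label{eq_exp4}
H\sqrt{2T|A|\log|\Pi|}.
\end{equation}

\section{ALGORITHM}

Each of our policies posts a rounded linear price plus an offset. Fix a positive integer $m$, and define
\[
\gamma:=m^{-2},\qquad U:=[0,B]\cap\gamma\Z,\qquad A:=[0,B+1]\cap\gamma\Z .
\]

\begin{definition}[parameter set]
Let $\Theta:=[0,1]^d\cap\frac{\gamma}{d}\Z^d$. For $\theta\in\Theta$, let $\hat u_\theta(x):=\min\{B,\lfloor x^\top\theta\rfloor_\gamma\}\in U$.
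\end{definition}

\begin{definition}[offset rule]
An offset rule is a step function $\omega:U\to[-1,1]\cap\gamma\Z$ with at most $M:=(B+1)m+1$ pieces. That is, $U$ splits into at most $M$ runs of consecutive points, and $\omega$ is constant on each run.
\end{definition}

\begin{algorithm}[H]
\caption{Offset-EXP4}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} horizon $T$, integer $m$.
\STATE In LP, let $\Pi:=\{\hat u_\theta:\theta\in\Theta\}$.
\STATE In LV, let $\Pi:=\{(\hat u_\theta+\omega\circ\hat u_\theta)_+:\theta\in\Theta,\ \omega\text{ an offset rule}\}$.
\STATE Run EXP-4 for $T$ rounds with policies $\Pi$, prices $A$ and rewards $r_t$.
\end{algorithmic}
\end{algorithm}

In LP this is the Linear-EXP4 of \citet{xu2022towards}, up to the choice of grids. An offset rule is determined by the first point and the value of each run, so there are at most $\big((Bm^2+1)(2m^2+1)\big)^M$ rules. Also, $|\Theta|=(dm^2+1)^d$ and $|A|=O(m^2)$. For $m\le2T$, the quantity \eqref{eq_exp4} with $H=B+1$ is therefore
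\begin{equation}\label{eq_learning}
O\big(m\sqrt{TdL}\big)\ \text{ in LP},\qquad O\big(m\sqrt{T(m+d)L}\big)\ \text{ in LV}.
\end{equation}

\section{REGRET ANALYSIS}

We first bound the regret of Algorithm~\ref{algo}, and then prove the main lower bound and its corollaries. All proofs are given in full.

\subsection{Upper Bounds}

Round each coordinate of $\theta^*$ down to a multiple of $\gamma/d$. By Assumption~\ref{ass_bounded}, the resulting $\theta\in\Theta$ satisfies
\begin{equation}\label{eq_round}
0\le x_t^\top\theta^*-\hat u_\theta(x_t)\le(B+1)\gamma\qquad\text{for all }t.
\end{equation}
The same holds with $\beta^*$ in place of $\theta^*$. Both theorems below are trivial when $T<dL$, so we assume $T\ge dL$ in their proofs. The ceilings that define $m$ then cost at most a factor of $2$.

\begin{theorem}[Regret in LP]\label{thm_lp}
Under Assumption~\ref{ass_bounded}, Algorithm~\ref{algo} with $m=\lceil(T/(dL))^{\frac16}\rceil$ has $\Reg_{LP}=O\big((dL)^{\frac13}T^{\frac23}\big)$.
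\end{theorem}
\begin{proof}
This is the original argument. Lowering a price never loses a sale, so by \eqref{eq_round} some policy loses at most $(B+1)\gamma$ per round against $\beta^*$. By \eqref{eq_learning}, the regret is $O(T/m^2+m\sqrt{TdL})$.
\end{proof}

\begin{theorem}[Regret in LV]\label{thm_lv}
Under Assumptions~\ref{ass_bounded} and~\ref{ass_noise}, Algorithm~\ref{algo} with $m=\lceil\min\{(T/L)^{\frac17},(T/(dL))^{\frac16}\}\rceil$ has
\[
\Reg_{LV}=O\big(T^{\frac57}L^{\frac27}+(dL)^{\frac13}T^{\frac23}\big).
\]
\end{theorem}

The two terms equal $(T^{\frac34})^{\frac57}(T^{\frac58}L)^{\frac27}$ and $(T^{\frac34})^{\frac13}(T^{\frac58}\sqrt{dL})^{\frac23}$. Hence the theorem gives the original rate $O(T^{\frac34}+d^{\frac12}T^{\frac58}L)$ for all $d$ and $T$. Its proof rests on one approximation lemma.

\begin{lemma}[few offsets suffice]\label{lem_offset}
For every noise law on $[-1,1]$ there is an offset rule $\omega$ such that, for all $\hat u\in U$ and $u\in[\hat u,B]$,
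\[
R\big((\hat u+\omega(\hat u))_+,\,u\big)\ge V(u)-(u-\hat u)-2\gamma .
\]
\end{lemma}
\begin{proof}
Prices above $u+1$ never sell, and prices up to $u-1$ always sell. So for $u\in[0,B]$ we have $V(u)=\max_{|w|\le1}(u+w)S(w)$. Choose a maximizer $w_u$ and put $s_u:=S(w_u)$. For $a<u$, trying each of $w_a$ and $w_u$ at the other point gives
\begin{equation}\label{eq_exchange}
V(a)+(u-a)s_a=(u+w_a)s_a\le V(u)\le V(a)+(u-a)s_u .
\end{equation}
In particular, $s_u$ is non-decreasing in $u$, and $V$ is $1$-Lipschitz.

Group the points $u\in U$ by the value of $\lfloor m(u+s_u)\rfloor$. Since $u+s_u$ increases within $[0,B+1]$, this gives at most $M$ runs. On the run that starts at $a$, set $\omega:=\lfloor w_a\rfloor_\gamma$. For $\hat u$ in this run, both $\hat u-a$ and $s_{\hat u}-s_a$ lie in $[0,1/m]$, so \eqref{eq_exchange} gives
\[
V(\hat u)-(\hat u+w_a)s_a\le(\hat u-a)(s_{\hat u}-s_a)\le\gamma .
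\]
Let $v:=\hat u+\omega(\hat u)$ and $u\ge\hat u$. Then $v-u\le w_a$, so $S(v-u)\ge s_a$. It follows that
\[
R(v_+,u)\ge vs_a\ge(\hat u+w_a)s_a-\gamma\ge V(\hat u)-2\gamma\ge V(u)-(u-\hat u)-2\gamma,
\]
where the first inequality is trivial if $v<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lv}]
By \eqref{eq_round} and Lemma~\ref{lem_offset}, some policy has expected revenue at least $V(u_t)-(B+3)\gamma$ in every round. By \eqref{eq_learning}, the regret is $O\big(T/m^2+m^{\frac32}\sqrt{TL}+m\sqrt{TdL}\big)$. Substituting the value of $m$ gives the bound.
\end{proof}

\subsection{Lower Bounds}\label{subsec_lower}

We now turn to the main theorem.

\begin{theorem}[Lower bound for non-contextual pricing]\label{thm_lower}
Let $\cD$ be the set of distributions on $[0,1]$ whose CDF is $2$-Lipschitz on $\R$ and whose revenue curve is unimodal. Fix any algorithm.
\begin{enumerate}[label=(\roman*)]
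\item For every $T\ge1$, some distribution in $\cD$ has $\Reg_T\ge T^{\frac23}/384$.
\item For every positive function $\rho(T)=o(T^{\frac23})$, a single distribution in $\cD$ has
\[
\limsup_{T\to\infty}\ \Reg_T/\rho(T)=\infty .
\]
\end{enumerate}
\end{theorem}

Taking $\rho(T)=T^{\frac23}/\log(2T)$ gives one distribution on which the regret is not $O(T^{\frac23-\delta})$ for any $\delta>0$. This is Theorem~7 of \citet{xu2022towards}, even when the constant in $O(\cdot)$ may depend on the distribution.

\paragraph{The Instances.}
Let $W:=[\frac12,\frac34]$. Let $\cU$ be the set of unimodal $1$-Lipschitz functions $f:\R\to[0,\infty)$ that vanish outside $W$. For such functions, unimodality is equivalent to $f(b)\ge\min\{f(a),f(c)\}$ for all $a\le b\le c$. All the conditions thus pass to uniform limits, and $\cU$ is complete in the supremum norm. To $f\in\cU$ we attach the continuous function
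\[
q_f(v):=\begin{cases}
1-v, & 0\le v\le\frac12,\\[2pt]
\dfrac{1+f(v)}{4v}, & v\in W,\\[6pt]
\frac43(1-v)_+, & v\ge\frac34 .
\end{cases}
\]
Since $0\le f\le\frac18$, we have $q_f'=(vf'-1-f)/(4v^2)\in[-2,0]$ almost everywhere on $W$. So $q_f$ is $2$-Lipschitz and decreases from $1$ to $0$ on $[0,1]$, with values in $[\frac13,\frac12]$ on $W$. The revenue $vq_f(v)$ rises to $\frac14$, equals $(1+f(v))/4$ on $W$, and then falls. Hence $q_f$ is the demand of a distribution in $\cD$, and
\begin{equation}\label{eq_gap}
\text{posting the price $v$ costs regret at least }\tfrac14\big(\max f-f(v)\big).
\end{equation}
We write $\E_f$ and $\Reg_T(f)$ for expectation and regret under this distribution. Once its seed is fixed, an algorithm with horizon $T$ is a binary decision tree of depth $T$, with a price at each internal node.

\begin{lemma}[change of measure]\label{lem_change}
Let $f,g\in\cU$, and let $Z\in[0,1]$ be a function of the seed and the $T$ sale outcomes. Then
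\[
(\E_gZ)^2\le\E_f\Big[Z^2+2\sum_{t=1}^T\big(g(v_t)-f(v_t)\big)^2\Big].
\]
\end{lemma}
\begin{proof}
By convexity of the square, we may fix the seed. We use induction on $T$, the case $T=0$ being trivial. Let $v$ be the first price, $p:=q_f(v)$ and $p':=q_g(v)$. Let $z_1,z_0\in[0,1]$ be the means of $Z$ under $g$ in the subtrees that follow a sale and a refusal. If $v\in W$, then Cauchy--Schwarz gives
\begin{align*}
(\E_gZ)^2=\big(p'z_1+(1-p')z_0\big)^2
&\le\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)\big(pz_1^2+(1-p)z_0^2\big)\\
&\le pz_1^2+(1-p)z_0^2+2\big(g(v)-f(v)\big)^2 .
\end{align*}
Here the first factor equals $\frac{p'^2}{p}+\frac{(1-p')^2}{1-p}$, and the last step uses $p(1-p)\ge\frac29$ and $|p'-p|\le\frac12|g(v)-f(v)|$. If $v\notin W$, then $p'=p$ and the final bound holds by convexity. Now apply the induction hypothesis to $z_1^2$ and $z_0^2$.
\end{proof}

\begin{lemma}[a tent on a plateau]\label{lem_tent}
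Suppose that $f\in\cU$ equals its maximum on an interval $J\subseteq W$ of length $\ell>0$. Cut $J$ into $K\ge5$ open intervals $I_1,\ldots,I_K$ of equal length, and set $g_j(v):=f(v)+\operatorname{dist}(v,\R\setminus I_j)$. Then $g_j\in\cU$ and $\|g_j-f\|_\infty=\frac{\ell}{2K}$. Moreover, for every algorithm and every $T\le K^3$,
\[
\frac1K\sum_{j=1}^K\Reg_T(g_j)\ge\frac{\ell T}{16K}.
\]
\end{lemma}
\begin{proof}
The tent has height $\epsilon:=\frac\ell{2K}\le\frac1{8K}$. It sits where $f$ is constant and maximal, so $g_j$ is $1$-Lipschitz and unimodal. Let $Z_j$ be the fraction of rounds with $v_t\in I_j$. Lemma~\ref{lem_change} and $Z_j^2\le Z_j$ give $(\E_{g_j}Z_j)^2\le(1+2\epsilon^2T)\,\E_fZ_j$. Since $\sum_jZ_j\le1$,
\[
\Big(\frac1K\sum_j\E_{g_j}Z_j\Big)^2\le\frac1K\sum_j(\E_{g_j}Z_j)^2\le\frac{1+2\epsilon^2T}{K}\le\frac15+\frac1{32}<\frac14 .
\]
So, on average over $j$, the expected number of prices outside $I_j$ under $g_j$ is at least $T/2$. By \eqref{eq_gap}, each of them costs at least $\epsilon/4$.
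\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
For (i), apply Lemma~\ref{lem_tent} with $f=0$, $J=W$ and $K=\lceil5T^{\frac13}\rceil\le6T^{\frac13}$.

For (ii), define for each positive integer $n$
\[
G_n:=\{f\in\cU:\ \Reg_T(f)>n\rho(T)\text{ for some }T\ge n\}.
\]
Any $f\in\bigcap_nG_n$ proves the claim. By Baire's theorem, it suffices to show that each $G_n$ is open and dense.

\emph{Open.} For a fixed horizon and seed, the expected revenue lies in $[0,T]$ and is a polynomial in finitely many values of $q_f$. By dominated convergence, its average over the seed is continuous in $f$. So is the benchmark $T(1+\max f)/4$. Hence each $\Reg_T$ is continuous on $\cU$, and $G_n$ is open.

\emph{Dense.} Let $f\in\cU$ and $0<\eta<1$. The truncation $\min\{f,(1-\eta)\max f\}$ lies in $\cU$ and is within $\eta$ of $f$. It equals its maximum on an interval $J\subseteq W$ of some length $\ell>0$ (take $J=W$ if $f=0$). Apply Lemma~\ref{lem_tent} to the truncation with $T=K^3$. We obtain $g\in\cU$ with
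\[
\|g-f\|_\infty\le\eta+\frac{\ell}{2K},\qquad\Reg_T(g)\ge\frac{\ell}{16}\,T^{\frac23}.
\]
Since $\ell$ does not depend on $K$ and $\rho(T)=o(T^{\frac23})$, a large enough $K$ gives $g\in G_n$ and $\|g-f\|_\infty\le2\eta$.
\end{proof}

The feature-based lower bounds follow from the same embeddings as in \citet{xu2022towards}.

\begin{corollary}[Lower bound for LP]\label{cor_lp}
For every algorithm and all $T\ge d$, there is an LP instance with $\Reg_{LP}\ge d^{\frac13}T^{\frac23}/768$. It satisfies Assumption~\ref{ass_bounded} with $B=1$, its features are i.i.d., and the law of $y_t$ given $x_t$ lies in $\cD$.
\end{corollary}
\begin{proof}
Let $\mu:=T/d$ and $K:=\lceil5\mu^{\frac13}\rceil$. Take $g_1,\ldots,g_K$ from Lemma~\ref{lem_tent} with $f=0$ and $J=W$. Draw each $x_t$ uniformly from the basis vectors $e_1,\ldots,e_d$. Give $e_i$ the demand $q_{g_{j_i}}$, where $j_1,\ldots,j_d$ are independent and uniform. One linear policy $\beta^*\in W^d$ prices every $e_i$ optimally, so each round has non-negative expected regret.

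Fix $i$. Condition on all features, on the other indices $j_k$, and on the valuations in rounds with $x_t\ne e_i$. The $n_i$ rounds with $x_t=e_i$ then form a non-contextual game in which $j_i$ is still uniform. By Lemma~\ref{lem_tent}, the first $\min\{n_i,K^3\}$ of them have regret at least $\min\{n_i,K^3\}/(64K)$. Since $n_i$ is binomial with mean $\mu\ge1$,
\[
\E\min\{n_i,K^3\}\ge\E\big[n_i-n_i^2/K^3\big]\ge\mu-\frac{2\mu^2}{125\mu}\ge\frac\mu2 .
\]
Summing over $i$, the regret averaged over $j_1,\ldots,j_d$ is at least $T/(128K)\ge d^{\frac13}T^{\frac23}/768$. Some choice of the indices attains this bound.
\end{proof}

\begin{corollary}[Lower bound for LV]\label{cor_lv}
Both parts of Theorem~\ref{thm_lower} hold for LV, even with constant features, a known $\theta^*$, a $2$-Lipschitz noise CDF and a unimodal revenue curve.
\end{corollary}
\begin{proof}
Draw $y_t$ from a distribution in $\cD$, and set $x_t=e_1$, $\theta^*=e_1/2$ and $N_t=y_t-\frac12$.
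\end{proof}

\section{DISCUSSION}

We comment on the source of the simplification and on the scope of the results.

\paragraph{What Replaces the Nested Bumps.}
An explicit tower needs two kinds of control. The later bumps must be too small to help the seller find the current one, and each plateau must be wide compared with the next bump. Openness takes care of the first. Letting $K\to\infty$ after $\ell$ is fixed takes care of the second. Neither step needs a rate, and this is why every $\rho=o(T^{\frac23})$ is covered. The only nesting left is that of the balls in the standard proof of Baire's theorem. The argument also shows that the hard curves contain a dense $G_\delta$ subset of $\cU$. Consequently, one distribution defeats any countable family of algorithms.

\paragraph{Normalization in LP.}
The instance in Corollary~\ref{cor_lp} has $\|x_t\|_2=1$ and $\|\beta^*\|_2$ of order $\sqrt d$, as does the instance in Corollary~8 of \citet{xu2022towards}. Neither instance establishes the factor $d^{\frac13}$ under the stricter condition $\|\beta^*\|_2\le1$ with $B$ independent of $d$. We use Assumption~\ref{ass_bounded} so that the upper and lower bounds concern the same class. On that class they match up to a factor $O(L^{\frac13})$.

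\paragraph{The Minimax Regret of LV.}
For adversarial features and arbitrary bounded noise, our bounds place the optimal exponent of $T$ in $[\frac23,\frac57]$. We do not close this gap. Like D2-EXP4, Algorithm~\ref{algo} enumerates exponentially many policies, so Theorem~\ref{thm_lv} is a statistical guarantee only.

\section{CONCLUSION}

We have proved the $T^{\frac23}$ lower bound for a fixed Lipschitz and unimodal pricing instance from a one-tent estimate and a category argument, and we have extended it to all rates $o(T^{\frac23})$. We have also shown that a few price offsets can replace the discretized noise distributions in the LV upper bound. This shortens the analysis and lowers the regret to $\tilde O(T^{\frac57}+d^{\frac13}T^{\frac23})$.

\end{document}
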